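# POLLUX: CONFLICTING CAUSAL REGIMES CALIBRATE THEIR OWN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many multivariate time series pass through several regimes, each with its own causal graph. CASTOR identifies these graphs by giving every noise variable unit variance, an assumption that a change of measurement units destroys. We ask when the regimes themselves can supply the missing scales, if each variable has an unknown noise level that stays the same across regimes. We prove that the graphs are identifiable for all mechanisms exactly when they are *balanced*: each node can be given a height in each regime, increasing along that regime's instantaneous edges, so that all nodes have the same total height. Two regimes are balanced precisely when they admit opposite causal orders. Under balance, the vector of noise entropies is the only point common to the regimes' entropy polytopes. A convex program, POLLUX, then recovers it without faithfulness or genericity assumptions. For independent Erdős–Rényi graphs of mean degree $c$, balance has a sharp threshold at $(1+o(1))c$ regimes as $c$ grows, however large the number of variables.

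## 1 INTRODUCTION

The causal structure of a multivariate time series (MTS) often changes over time, as in recordings taken before and during a seizure. CASTOR (Rahmani & Frossard, 2023) models such data with one temporal causal graph per regime. Its graphs need not share a causal order, but its noise is the same everywhere: $\epsilon^i_t\sim\mathcal N(0,1)$.

This specification combines two assumptions. The first is that noise levels agree *across variables*. It orients the linear instantaneous edges (Peters & Bühlmann, 2014), but it depends on the measurement units and does not survive standardization (Reisach et al., 2021). The second is that noise levels agree *across regimes*. It holds in every system of units if it holds in one. **For which graphs is the second assumption enough on its own?**

The closest result is due to Wu & Drton (2023). They show that when two linear Gaussian samples share their noise variances, different pairs of graphs define different statistical models. Different models can still intersect, and Strieder & Drton (2024) exhibit opposite causal conclusions at such an intersection under partially equal variances. The equal-variance theorem used by CASTOR has no exceptional parameters. We determine when this stronger guarantee survives the loss of the units. Our contributions are as follows.

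- We give a necessary and sufficient graphical condition, *balance*, and determine which edges can be reversed when it fails. Sufficiency is nonparametric, and necessity already holds for linear Gaussian models.
- We introduce POLLUX, which finds the noise levels by convex optimization. For linear Gaussian models, its calibration error bound does not depend on the edge weights.
- For large random graphs of mean degree $c$, we show that $c+2$ regimes suffice for balance and that, for large $c$, $c-11\sqrt{c\log c}$ do not.

## 2 FRAMEWORK

Let $V=\{1,\dots,d\}$ index the components of an MTS with $K$ stationary regimes. In regime $u$,

$$X^i_t=g^u_i\big(\mathbf{Pa}^i_{\mathcal G^u}(<t),\mathbf{Pa}^i_{\mathcal G^u}(t)\big)+\epsilon^i_t ,\tag{1}$$

where the arguments are the lagged and instantaneous parents of $i$ in a temporal graph $\mathcal G^u$ with maximum lag $L$. The instantaneous edges form a directed acyclic graph (DAG) $G^u$ on $V$. Write $Z_t=(X_{t-1},\dots,X_{t-L})$, and let $P^u$ be the law of $(Z_t,X_t)$ in regime $u$. We take the segmentation, and hence the laws $P^u$, as given. With $h$ denoting differential entropy under $P^u$, put

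$$H^u(S)=h(X^S_t\mid Z_t),\qquad H^u(i\mid S)=H^u(S\cup\{i\})-H^u(S).$$

**Definition 1** *(Shared-noise model)* Equation (1) is a shared-noise model if:

1. the noises $\epsilon^i_t$ are independent of one another and of $Z_t$;
2. each $P^u$ has a strictly positive density, and all $H^u(S)$ are finite;
3. no $g^u_i$ is almost surely a function of a proper subset of its arguments (causal minimality);
4. the noise entropy $\eta_i=h(\epsilon^i_t)$ does not depend on $u$.

The vector $\eta$ is unknown. For Gaussian noise, condition 4 says that variable $i$ has the same noise variance $\sigma_i^2$ in every regime. A *rival* is a shared-noise model with the same laws $P^1,\dots,P^K$. A model is *identifiable* if all its rivals have the same temporal graphs.

**Definition 2** *(Balance)* A *height* of a DAG is a function $f:V\to\mathbb R$ with $f(i)\le f(j)$ on every edge $i\to j$. A *balancing* is a tuple $(f_1,\dots,f_K)$, with $f_u$ a height of $G^u$, such that

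$$f_1+\dots+f_K=0 .$$

An edge $i\to j$ of $G^u$ is *pinned* if $f_u(i)<f_u(j)$ for some balancing. The graphs are *balanced* if every edge is pinned.

Balancings can be added, so balanced graphs have one that is strict on all edges. Balance can therefore be checked by linear programming.

We call a set *ancestral* in $G^u$ if it contains the instantaneous parents of all its members. For $y\in\mathbb R^V$ we write $y(S)=\sum_{i\in S}y_i$.

## 3 POLLUX: CALIBRATION BY INTERSECTING POLYTOPES

### 3.1 ENTROPY POLYTOPES

Each $H^u$ is submodular. The base polytope of a submodular function $H$ with $H(\emptyset)=0$ is

$$\mathcal B(H)=\{y\in\mathbb R^V:\ y(S)\le H(S)\text{ for all }S,\quad y(V)=H(V)\}.$$

For every ordering of $V$, the *greedy vector* with coordinates $H(i\mid\text{predecessors of }i)$ is a vertex of $\mathcal B(H)$ (Edmonds, 1970). Along a causal order of regime $u$, this vector is $\eta$. Thus $\eta$ is a common vertex of $K$ observable polytopes. POLLUX relaxes the search for a common vertex to the search for a common point.

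### 3.2 THE ALGORITHM

**Algorithm 1** (POLLUX). The input is a submodular estimate $\hat H^u$ of each $H^u$, with $\hat H^u(\emptyset)=0$.

1. *Calibration.* Choose $\hat\eta\in\mathbb R^V$ and $y^u\in\mathcal B(\hat H^u)$ to minimize $\max_u\|y^u-\hat\eta\|_\infty$.
2. *Ordering.* In each regime, start from $A=\emptyset$ and repeatedly append a node $i\notin A$ that minimizes $\hat H^u(i\mid A)-\hat\eta_i$.

Step 1 is convex. It can be solved to any prescribed accuracy in polynomial time, given evaluations of $\hat H^u$ (Grötschel et al., 1981). Step 2 is the equal-variance ordering rule of Chen et al. (2019) in calibrated units. Once the orders are known, finding the parents is a regression problem.

For linear Gaussian models, we use $\hat H^u(S)=\frac12\log\det(2\pi e\,\hat\Sigma^u_{SS})$. Here $\hat\Sigma^u$ is the unbiased residual covariance from regressing $X_t$ on $Z_t$.

## 4 THEORETICAL GUARANTEES

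### 4.1 IDENTIFIABILITY

**Theorem 1** *For DAGs $G^1,\dots,G^K$ on $V$, the following are equivalent.*

*(a) They are balanced.*

*(b) Every shared-noise model with these instantaneous graphs is identifiable.*

*(c) No linear Gaussian shared-noise model with these instantaneous graphs has a linear Gaussian rival with different graphs.*

*Moreover, in every shared-noise model, $\bigcap_u\mathcal B(H^u)=\{\eta\}$ if and only if the graphs are balanced.*

The convex relaxation is therefore exact on precisely those graphs for which any method can succeed at all parameter values. The criterion also holds edge by edge.

**Theorem 2** *If $i\to j$ is pinned in $G^u$, then no rival has a directed instantaneous path from $j$ to $i$ in regime $u$. Conversely, for any $G^1,\dots,G^K$, some linear Gaussian model with these instantaneous graphs and unit noise has a linear Gaussian rival that reverses every unpinned edge.*

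**Corollary 2.1** *For $K=2$, superimpose $G^1$ and the reversal of $G^2$. An edge is pinned exactly when it lies on no directed cycle of this graph. In particular, two regimes are balanced exactly when they admit opposite causal orders.*

The same argument gives the exact condition for a single regime with partially equal noise levels, the setting of Wu & Drton (2023).

**Corollary 2.2** *Let $K=1$, partition $V$ into blocks, and require models and rivals to have equal noise entropies within each block. Every model with instantaneous graph $G$ is identifiable if and only if $G$ has a strict height that sums to zero on each block. The same criterion holds within the linear Gaussian class.*

With one block the condition always holds, which recovers the equal-variance theorem.

*Proofs.* See Appendix A.

### 4.2 ESTIMATION

Let $\kappa$ be the least number such that every signed coordinate vector $\pm e_i$ is a sum $\sum_uf_u$, with $f_u$ a height of $G^u$ and $\sum_u\|f_u\|_1\le\kappa$. It depends only on the graphs. Let $\Delta$ be the minimum of $H^u(i\mid A)-\eta_i$ over regimes $u$, ancestral sets $A$, and nodes $i\notin A$ with an instantaneous parent outside $A$.

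**Theorem 3** *For balanced graphs, $\kappa<\infty$ and $\Delta>0$, and $\kappa\le2d$ when $K=2$. If $|\hat H^u(i\mid S)-H^u(i\mid S)|\le\varepsilon$ for all $u,i,S$, then*

$$\|\hat\eta-\eta\|_\infty\le2\kappa\varepsilon .$$

*If also $(4\kappa+2)\varepsilon<\Delta$, POLLUX returns a causal order of every regime.*

**Corollary 3.1** *In a centered linear Gaussian model, take $n>dL$ independent draws from each $P^u$. With probability at least $1-\delta$, the hypothesis on $\hat H^u$ holds with*

$$\varepsilon=\frac{2\sqrt d+2\sqrt{2\log(2K/\delta)}}{\sqrt{n-dL}},$$

*provided this is at most $1$. Also $\Delta\ge\frac12\log(1+\beta^2)$, where $\beta$ is the smallest value of $|b|\sigma_k/\sigma_i$ over instantaneous edges $k\to i$ with weight $b$.*

*Proofs.* See Appendix B.

### 4.3 HOW MANY REGIMES ARE NEEDED

An Erdős–Rényi DAG of mean degree $c>0$ orders the nodes uniformly at random and includes each forward edge independently with probability $c/d$.

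**Theorem 4** *Let $G^1,\dots,G^K$ be independent Erdős–Rényi DAGs of mean degree $c$. Fix $c$ and $K$, and let $d\to\infty$.*

*(i) If $K\ge c+2$, the graphs are balanced with probability tending to $1$.*

*(ii) There is an absolute constant $c_0$ such that, if $c\ge c_0$ and $K\le c-11\sqrt{c\log c}$, they are balanced with probability tending to $0$.*

*Proof.* See Appendix C.

## 5 EXAMPLES

We report no experiments. The following examples can be checked by hand.

**One reversed edge.** Let $G^1$ be $1\to2$ and $G^2$ be $2\to1$. The two polytopes are collinear segments that touch at one endpoint. That point is $\eta_i=\min_uH^u(\{i\})$.

**A Condorcet triple.** Consider the chains $1\to2\to3$, $2\to3\to1$ and $3\to1\to2$. Any two share an edge, so no two are balanced. Assigning heights $-1,0,1$ along each chain balances all three.

**Sharing no causal relation is not enough.** Let $G^1=\{1\to2,\ 3\to4\}$ and $G^2=\{1\to4,\ 3\to2\}$, with all weights equal to $b\ne0$ and standard Gaussian noise. Put $a=1+b^2$. Reversing all edges gives the noise variances $(1/a,a,1/a,a)$ in both regimes, and hence a rival. The cycle of Corollary 2.1 is $1\to2\to3\to4\to1$.

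## 6 RELATED WORKS

**Causal structure learning from constraints on the noise.** A linear DAG is identifiable when its noise variances are equal (Peters & Bühlmann, 2014), known up to a common factor (Loh & Bühlmann, 2014), or suitably ordered (Park & Kim, 2020). Gao & Aragam (2021) use entropies in place of variances. These conditions compare different variables, as do the block constraints of Wu & Drton (2023) within one sample. Mohammadi et al. (2018) introduced the log-determinant base polytope into causal discovery as the DAG associahedron and studied its normal fan. We use the coordinates of its vertices and intersect the polytopes of several regimes.

**Causal structure learning from heterogeneous data.** Ghassami et al. (2017) keep the coefficients fixed and let the noise vary, the reverse of our setting. Wang et al. (2018) use invariant noise variances to orient edges in the difference of two DAGs with a common order. Huang et al. (2020) exploit independent changes of mechanisms. Balsells-Rodas et al. (2026) and Hulsman et al. (2026) prove identifiability results for models with latent regimes, addressing the segmentation that we take as given. To our knowledge, none of these works characterizes when conflicting orders identify the noise at all parameter values.

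## 7 CONCLUSION

Disagreement between causal orders can replace the equal-variance assumption, and balance is exactly the amount of disagreement required. For sparse random graphs it takes about one regime per unit of mean degree.

Our results have three limits. For unbalanced graphs we show that ambiguous parameters exist, and most parameters may still be identifiable. We do not give a quantitative bound on $\kappa$ for $K\ge3$. Finally, Theorem 4 does not cover preferential-attachment graphs, which CASTOR uses in its experiments.

## REFERENCES

- Balsells-Rodas, Matsui, Mediano, Wang & Li (2026). On the identifiability of regime-switching models with multi-lag dependencies. arXiv:2601.03325.
- Chen, Drton & Wang (2019). On causal discovery with an equal-variance assumption. *Biometrika*.
- Davidson & Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
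- Edmonds (1970). Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications*.
- Gao & Aragam (2021). Efficient Bayesian network structure learning via local Markov boundary search. *NeurIPS*.
- Ghassami, Salehkaleybar, Kiyavash & Zhang (2017). Learning causal structures using regression invariance. *NeurIPS*.
- Grötschel, Lovász & Schrijver (1981). The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*.
- Huang et al. (2020). Causal discovery from heterogeneous/nonstationary data. *JMLR*.
- Hulsman, Balsells-Rodas & Magliacane (2026). Identifiable Markov switching models with instantaneous effects and exponential families. arXiv:2606.02231.
- Loh & Bühlmann (2014). High-dimensional learning of linear causal networks via inverse covariance estimation. *JMLR*.
- Mohammadi, Uhler, Wang & Yu (2018). Generalized permutohedra from probabilistic graphical models. arXiv:1606.01814.
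- Molloy (2005). Cores in random hypergraphs and Boolean formulas. *Random Structures & Algorithms*.
- Park & Kim (2020). Identifiability of Gaussian structural equation models with homogeneous and heterogeneous error variances. arXiv:1901.10134.
- Peters & Bühlmann (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*.
- Pittel & Tungol (2001). A phase transition phenomenon in a random directed acyclic graph. *Random Structures & Algorithms*.
- Rahmani & Frossard (2023). CASTOR: Causal temporal regime structure learning. arXiv:2311.01412.
- Reisach, Seiler & Weichwald (2021). Beware of the simulated DAG! *NeurIPS*.
- Strieder & Drton (2024). Identifying total causal effects in linear models under partial homoscedasticity. arXiv:2408.06046.
- Tucker (1956). Dual systems of homogeneous linear relations. *Linear Inequalities and Related Systems*.
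- Wang, Squires, Belyaeva & Uhler (2018). Direct estimation of differences in causal graphs. *NeurIPS*.
- Wu & Drton (2023). Partial homoscedasticity in causal discovery with linear models. arXiv:2308.08959.

## A PROOFS OF THEOREMS 1 AND 2

The proof has three parts:

- the noise entropies determine the graphs;
- a balancing restricts the noise entropies of a rival;
- unpinned edges carry a flow, from which a rival can be built.

We drop the time index throughout.

### A.1 THE NOISE ENTROPIES DETERMINE THE GRAPHS

**Lemma 1** *We have $\eta(S)\le H^u(S)$, with equality if and only if $S$ is ancestral in $G^u$. A rival with the same vector $\eta$ has the same temporal graphs.*

*Proof.* Number the nodes in a causal order, and write $S_{<i}=S\cap\{1,\dots,i-1\}$. Since $\eta_i=h(X^i\mid Z,X^{V_{<i}})$, the chain rule gives

$$H^u(S)-\eta(S)=\sum_{i\in S}I\big(X^i;X^{V_{<i}\setminus S}\,\big|\,Z,X^{S_{<i}}\big)\ge0 .$$

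All terms vanish if $S$ is ancestral.

Conversely, the lower median of $X^i$ given $(Z,X^{V_{<i}})$ is $g^u_i$ plus a constant. If term $i$ vanishes, $g^u_i$ is therefore almost surely a function of $(Z,X^{S_{<i}})$. By positivity of the density and Fubini's theorem, a function that is determined almost surely by each of two sets of coordinates is determined by their intersection. Minimality now puts every instantaneous parent of $i$ in $S$.

A rival with the same $\eta$ thus has the same ancestral sets, and hence the same causal orders. Its mechanisms equal the same conditional medians up to constants. The intersection property and minimality then give the same parents, both lagged and instantaneous. ∎

### A.2 A BALANCING RESTRICTS THE RIVALS

Suppose $f$ takes the values $a_1<\dots<a_r$, and let $A_k=\{i:f(i)\le a_k\}$. For $x(V)=0$, summation by parts gives

$$\langle f,x\rangle=-\sum_{k<r}(a_{k+1}-a_k)\,x(A_k).\tag{2}$$

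Let $y\in\bigcap_u\mathcal B(H^u)$ and $x=y-\eta$. By Lemma 1, the noise entropy vector of any rival is such a $y$. Also by Lemma 1, $x(V)=0$, and $x(A)\le0$ whenever $A$ is ancestral in some regime. Sublevel sets of a height are ancestral, so

$$\langle f,x\rangle\ge0\quad\text{for every height $f$ of every }G^u.\tag{3}$$

**Balanced graphs.** Take a strict balancing. For small $s>0$, $f_1-sx$ is still a height of $G^1$. Then (3) gives

$$0=\sum_u\langle f_u,x\rangle\ge s\|x\|_2^2 .$$

Hence $\bigcap_u\mathcal B(H^u)=\{\eta\}$, and Lemma 1 proves (a)⇒(b). The implication (b)⇒(c) is immediate.

**A pinned edge.** Let $y$ be the entropy vector of a rival, and take a balancing with $f_u(i)<f_u(j)$. The numbers $\langle f_v,x\rangle$ are nonnegative and sum to zero, so all vanish. By (2), the set $A=\{k:f_u(k)\le f_u(i)\}$ satisfies $y(A)=\eta(A)=H^u(A)$. By Lemma 1 it is ancestral in the rival. It contains $i$ but not $j$, which proves the first half of Theorem 2.

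### A.3 UNPINNED EDGES CARRY A COMMON FLOW

For edge values $\phi$, define the net inflow

$$(\partial\phi)_i=\sum_{k\to i}\phi_{ki}-\sum_{i\to j}\phi_{ij},\qquad\text{so that}\qquad\langle f,\partial\phi\rangle=\sum_{i\to j}\phi_{ij}\,(f(j)-f(i)).$$

**Lemma 2** *There is a balancing $(f_u)$ that is strict on all pinned edges. There are also flows $\phi^u\ge0$ on $G^u$, positive exactly on the unpinned edges, with $\partial\phi^1=\dots=\partial\phi^K=:x$. We have $x(V)=0$, and $x(A)\le0$ for every set $A$ that is ancestral in some regime. If the graphs are unbalanced, then $x\ne0$.*

*Proof.* Tucker's (1956) theorem states that for any subspace $W\subseteq\mathbb R^E$ there are nonnegative vectors $w\in W$ and $\phi\in W^\perp$ such that $w+\phi$ is strictly positive.

Let $E$ be the disjoint union of the edge sets. Let $W$ consist of the edge increments $f_u(j)-f_u(i)$ of all tuples of functions with $\sum_uf_u=0$. Then $\phi\in W^\perp$ says exactly that the vectors $\partial\phi^u$ coincide. The increments of every balancing are nonnegative and orthogonal to $\phi$, so edges with $\phi>0$ are unpinned. The vector $w$ pins all other edges.

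Net inflows sum to zero, and no edge enters an ancestral set. This gives $x(V)=0$ and $x(A)\le0$. Finally, if some $\phi^u\ne0$, then $x$ has positive inner product with any strict height of $G^u$. ∎

By Lemma 1, the constraints at non-ancestral sets have slack at $\eta$. Hence $\eta+sx\in\bigcap_u\mathcal B(H^u)$ for small $s>0$. Together with A.2, this proves the last assertion of Theorem 1.

### A.4 A COMMON FLOW PRODUCES A RIVAL

Take $(f_u)$, $(\phi^u)$ and $x$ from Lemma 2. Fix a regime $u$, and number its nodes in a causal order. Let $F$ be the graph of its unpinned edges. These are exactly the edges inside the level sets of $f_u$.

For weights $b$ on $F$, let $Y$ follow the linear Gaussian model on $F$ with unit noise. Put

$$\Psi(b)_i=\log\operatorname{Var}(Y^i\mid Y^j,\ j>i).$$

Set $b_{ij}=0$ outside $F$. For $j>i$,

$$\operatorname{Var}(Y^i)=1+\sum_kb_{ki}^2+O(\|b\|^3),\qquad\operatorname{Cov}(Y^i,Y^j)=b_{ij}+O(\|b\|^2).$$

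Taking Schur complements, with squares understood entrywise, gives

$$\Psi(b)=\partial(b^2)+O(\|b\|^3).\tag{4}$$

The connected components of $F$ are independent, and each has covariance determinant $1$. So $\Psi(b)$ lies in the space $U$ of vectors that sum to zero on each component. This space is the image of $\partial$ on $F$.

Since $\Psi$ is analytic, (4) shows that the $U$-valued map

$$(s,w)\longmapsto s^{-2}\Psi(s\sqrt w)$$

extends analytically to a neighbourhood of $(0,\phi^u|_F)$. At $s=0$ it equals $\partial w$, whose derivative in $w$ is onto $U$. By the implicit function theorem, for every small $s>0$ there are weights

$$b=s\sqrt{\phi^u}+O(s^2)\qquad\text{with}\qquad\Psi(b)=s^2x\ \text{ exactly}.$$

Use these weights on $F$, any nonzero weights on the pinned edges, unit noise, and no lagged edges.

To build the rival, list the level sets of $f_u$ in increasing order, and list each level set in *reverse* causal order. Regress each variable on its predecessors in this list, and keep the nonzero coefficients. This gives a minimal linear Gaussian model with the same law.

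Conditionally on the lower level sets, each level set has the covariance that it has under $Y$. The new noise variance of node $i$ is therefore $e^{s^2x_i}$. For an unpinned edge $i\to j$, the coefficient of $X^j$ in the new equation of $X^i$ is $s\sqrt{\phi^u_{ij}}+O(s^2)\ne0$.

Choose the same small $s$ in all regimes. The new noise variances then do not depend on $u$, so the new model is a rival. This proves the second half of Theorem 2 and (c)⇒(a). ∎

### A.5 THE COROLLARIES

For $K=2$, a balancing is a pair $(f,-f)$ with $f$ nondecreasing along the superimposed graph. Such an $f$ is constant on directed cycles. A topological numbering of the strongly connected components is strict on every other edge. This proves Corollary 2.1.

For Corollary 2.2, the difference $x$ of two admissible entropy vectors is constant on blocks. If $f$ is a strict height with zero block sums, then $\langle f,x\rangle=0$. Applying (3) to $f-sx$ gives $x=0$, and Lemma 1 gives identifiability.

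If there is no such height, apply Tucker's theorem to the increments of functions with zero block sums. It gives a height $f$ and a nonzero flow that is positive exactly where $f$ is flat and whose net inflow is constant on blocks. The construction of A.4 turns these into an admissible linear Gaussian rival with a different graph. ∎

## B PROOFS OF THEOREM 3 AND COROLLARY 3.1

**The constants.** Scale a strict balancing so that every edge rises by at least $1$, and add $\pm e_i$ to $f_1$. This shows $\kappa<\infty$.

For $K=2$, number the nodes so that the edges of $G^1$ go up and those of $G^2$ go down. The decompositions $e_i=\mathbf 1_{\ge i}-\mathbf 1_{>i}$ and $-e_i=\mathbf 1_{>i}-\mathbf 1_{\ge i}$ give $\kappa\le2d$.

For ancestral $A$, we have $H^u(i\mid A)-\eta_i=H^u(A\cup\{i\})-\eta(A\cup\{i\})$. So $\Delta>0$ by Lemma 1.

**Calibration.** The greedy vector $v$ of $\hat H^u$ along any causal order of $G^u$ satisfies $\|v-\eta\|_\infty\le\varepsilon$. The optimal value in step 1 is therefore at most $\varepsilon$.

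Given a height $f_u$, choose a causal order along which $f_u$ is nondecreasing. Its greedy vector satisfies $v(A)=\hat H^u(A)$ on all sublevel sets of $f_u$. By (2), $\langle f_u,y^u-v\rangle\ge0$. Consequently,

$$\langle f_u,\hat\eta-\eta\rangle\ge-2\varepsilon\|f_u\|_1 .$$

Summing over a decomposition of $\pm e_i$ gives $|\hat\eta_i-\eta_i|\le2\kappa\varepsilon$.

**Ordering.** Suppose the current set $A$ is ancestral. A node with all its instantaneous parents in $A$ scores at most $(2\kappa+1)\varepsilon$. Any other node scores at least $\Delta-(2\kappa+1)\varepsilon$, which is larger. So $A$ stays ancestral. ∎

**Proof of Corollary 3.1.** Fix a regime with instantaneous weight matrix $B$, and let $\Omega=\operatorname{diag}(\sigma_i^2)$ and $T=\Omega^{1/2}(I-B)^{-1}$. The covariance of $X$ given $Z$ is $T^\top T$. Its estimate is $T^\top WT$, where $(n-dL)W$ is a standard Wishart matrix with $n-dL$ degrees of freedom.

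For $m\ge d$, the singular values of an $m\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). So with probability at least $1-\delta$, in all regimes,

$$(1-\varepsilon/2)^2I\preceq W\preceq(1+\varepsilon/2)^2I .$$

A conditional variance is the minimum of the covariance quadratic form over an affine space. All conditional variances are therefore estimated within the same factors. Taking half the logarithm gives an error of at most $\varepsilon$.

For the bound on $\Delta$, let $k$ be the last parent of $i$ outside $A$ in a causal order. The edge $k\to i$ is the only directed path from $k$ to $i$, since any other would pass through a later parent outside $A$. Conditioning on $(Z,X^A)$ is the same as conditioning on $(Z,\epsilon^A)$. It leaves $X^i$ a variance of at least $\sigma_i^2+B_{ki}^2\sigma_k^2$. ∎

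## C PROOF OF THEOREM 4

Put $p=c/d$. Generate the orders by giving each node an independent uniform *position* in $[0,1]$ in each regime. We write "w.h.p." for "with probability tending to $1$ as $d\to\infty$".

We explore descendants by scanning nodes in order, a standard device for random DAGs (see Pittel & Tungol, 2001). When $R$ earlier nodes have been reached, the next node is reached with probability $1-(1-p)^R$.

### C.1 ENOUGH REGIMES GIVE BALANCE

Call disjoint nonempty sets $N,P$ a *trap* if, in every regime, each node of $N$ has a descendant in $P$ and each node of $P$ has an ancestor in $N$.

Unbalanced graphs have a trap. Take $x\ne0$ from Lemma 2, and let $N=\{x<0\}$ and $P=\{x>0\}$. The trap property holds because $x$ has nonpositive sum over a node and its ancestors, and nonnegative sum over a node and its descendants.

We exclude small and large traps separately, as in the study of cores of random graphs (Molloy, 2005). Note that $K\ge c+2$ implies $K\ge3$.

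**Small traps.** Fix a set $W$ of $k\ge2$ nodes, one regime, and its order. Let $D$ consist of $W$ and all its descendants. To find $D$, start a count $R$ at $k$ and scan the nodes outside $W$. Each step raises $R$ by one with probability at most $pR$. Each step therefore multiplies the expectation of $R(R+1)\cdots(R+k-1)$ by at most $1+pk$. It follows that

$$\mathbb E|D|^k\le(2k)^ke^{ck}.$$

The set $D$ is determined by the edges with heads outside $W$. Given these edges, the nodes of $W$ have a parent in $D$ independently, each with probability at most $p|D|$. So the probability that at least $k/2$ nodes of $W$ have a proper ancestor in $W$ is at most

$$2^k\,\mathbb E(p|D|)^{k/2}\le2^k(2ce^ck/d)^{k/2}.$$

The same bound holds for descendants.

If $W=N\cup P$ for a trap, one of these two events occurs in every regime. In a single regime this has probability at most $(Ck/d)^{k/2}$, where $C=16ce^c$. Choose $\gamma>0$ with $eC^{3/2}\sqrt\gamma\le\frac12$. Using three of the regimes, the probability of a trap with at most $\gamma d$ nodes is at most

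$$\sum_{2\le k\le\gamma d}\Big(\frac{ed}k\Big)^k\Big(\frac{Ck}d\Big)^{3k/2}=\sum_{2\le k\le\gamma d}\big(eC^{3/2}\sqrt{k/d}\,\big)^k .$$

This tends to $0$ by dominated convergence.

**Large traps.** Declare every node $(0,\pm,u)$-alive. Call a node $(r+1,-,u)$-alive if, in every regime $v\ne u$, it has a proper descendant that is $(r,+,v)$-alive. Define $(r+1,+,u)$-alive in the same way, using ancestors that are $(r,-,v)$-alive. By induction, in any trap the nodes of $N$ are $(r,-,u)$-alive and those of $P$ are $(r,+,u)$-alive, for all $r$ and $u$.

Scanning shows that the number of descendants of a node, itself included, converges in law to a variable $Y$. This variable is a rate-one Yule process stopped at an independent uniform time $t\in[0,c]$:

$$\Pr(Y=k\mid t)=e^{-t}(1-e^{-t})^{k-1}.$$

The same holds for ancestors.

For fixed $r$, we decide whether a node is alive by $r$ levels of such searches. Since $Y$ is finite, the number of nodes encountered is tight. Each later search starts in a regime other than the one in which its starting node was found. Condition on the outcomes of earlier searches that found boundedly many nodes. This leaves the edges among nodes not yet found in the current regime unchanged, and changes the density of each of their positions by a factor $1+O(1/d)$. Moreover, w.h.p. no node is found twice. The searches are therefore asymptotically independent, and the probability of being $(r,\pm,u)$-alive converges to $\rho_r$, where

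$$\rho_0=1,\qquad\rho_{r+1}=\psi(\rho_r)^{K-1},\qquad\psi(\rho)=1-\mathbb E(1-\rho)^{Y-1}.$$

The function $\psi$ is continuous and increasing, and $\psi(1)=\Pr(Y>1)<1$. So $\rho_r$ decreases to a limit $w^{K-1}$, where $w=\psi(w^{K-1})<1$. Moreover,

$$\psi(\rho)\le1-\mathbb E(1-\rho)^Y=\frac1c\int_0^c\frac{\rho e^t\,dt}{1-\rho+\rho e^t}=\frac1c\log\big(1+\rho(e^c-1)\big).$$

If $w>0$, this gives $J(w)\le J(1)$ for $J(w)=(e^{cw}-1)/w^{K-1}$. But on $(0,1]$,

$$w\,\frac{J'(w)}{J(w)}=\frac{cw}{1-e^{-cw}}-(K-1)<1+cw-(K-1)\le0 ,$$

so $J$ is strictly decreasing, a contradiction. Hence $\rho_r\to0$.

The expected number of nodes that lie in some trap is therefore $o(d)$. By Markov's inequality, w.h.p. no trap has more than $\gamma d$ nodes. Together with the bound for small traps, this proves (i). ∎

### C.2 A JOINING LEMMA

**Lemma 3** *Fix an order, and let $S,T$ be sets of $s\ge1$ nodes each, with $ps\le1$. Suppose $M$ nodes lie after all of $S$ and before all of $T$. If $\Lambda\ge2$ and*

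$$pM\ge\log\frac1{ps}+9\Lambda,$$

*then the probability that no directed path leads from $S$ to $T$ is at most $2e^{-\Lambda s}$.*

*Proof.* Scan the intermediate nodes, starting with $S$ as the reached set, and imagine the scan continued indefinitely. Let $\tau$ be the number of steps until $R_*=\lceil\Lambda/p\rceil$ nodes are reached. It is a sum of independent geometric variables with success probabilities

$$\pi_R=1-(1-p)^R\ge\frac{pR}{1+pR},\qquad s\le R<R_*.$$

Put $\lambda=ps/4$. Then $\lambda/\pi_R\le\lambda+s/(4R)\le\frac12$, and $\mathbb E(1-\lambda)^{-\tau}=\prod_R(1-\lambda/\pi_R)^{-1}$. Using $-\log(1-z)\le z+z^2$ on $[0,\frac12]$, we obtain

$$\log\mathbb E(1-\lambda)^{-\tau}\le\sum_{R=s}^{R_*-1}\Big(\frac s{4R}+\frac{s^2}{16R^2}+2\lambda\Big)\le\frac s4\Big(\log\frac{R_*}s+\frac32+2pR_*\Big).$$

Since $pR_*\le\Lambda+1$, the right side is at most $\frac s4\big(\log\frac1{ps}+5\Lambda\big)$. Markov's inequality gives

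$$\Pr(\tau>M)\le e^{-\lambda M}\,\mathbb E(1-\lambda)^{-\tau}\le e^{-\Lambda s}.$$

On the event $\tau\le M$, the probability that no reached node has an edge into $T$ is at most $(1-p)^{sR_*}\le e^{-\Lambda s}$. ∎

### C.3 TOO FEW REGIMES LEAVE THE GRAPHS UNBALANCED

We show that for any strict heights $f_1,\dots,f_K$, some node is lower than some other node in every regime. Set

$$m=\lceil c\rceil,\qquad q=\lceil6\sqrt{c\log c}\,\rceil,\qquad a=q/m,\qquad\Lambda=3\log c .$$

Take $c$ large, so that in particular $a\le\frac12$.

Cut $[0,1]$ into $m$ equal slices. The *type* of a node is the vector in $\{1,\dots,m\}^K$ that lists its slice in each regime. W.h.p. every type has $(1+o(1))d/m^K$ nodes. We condition on positions with this property.

For each regime $u$ and each $1\le k\le m-q$, define two sets:

- $N_{u,k}$ contains the nodes whose type lies in $\{1,\dots,m-q\}^K$ and has $u$-th coordinate $k$;
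- $P_{u,k}$ contains the nodes whose type lies in $\{q+1,\dots,m\}^K$ and has $u$-th coordinate $k+q$.

Both have size $(1+o(1))\nu d$, where $\nu=(1-a)^{K-1}/m$. Let $s=\lfloor\nu d/(3c)\rfloor$.

**All subsets of size $s$ are joined.** In regime $u$, these two sets are separated by $q-1$ slices. In Lemma 3 we may therefore take $pM\to c(q-1)/m\ge ca-1$, while $ps\to\nu/3$. Using $-\log(1-a)\le a+a^2$ and $K\le c$, we get

$$\lim_{d\to\infty}\Big(pM-\log\frac1{ps}\Big)\ge(c-K)a-ca^2-\log(3m)-1 .$$

As $c\to\infty$, the right side is at least $(66-36-1-o(1))\log c$. For large $c$ this exceeds $9\Lambda=27\log c$, so the lemma applies.

For large $d$, there are at most $(9c)^{2s}$ pairs of $s$-element subsets of $N_{u,k}$ and $P_{u,k}$. Each pair fails to be joined in $G^u$ with probability at most $2c^{-3s}$. For $c>81$, a union bound shows that w.h.p. all these pairs are joined, for all $u$ and $k$. Assume this from now on.

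**Two nodes are ordered alike in every regime.** Suppose $(f_u)$ is a strict balancing. Let $\theta_{u,k}$ be the $s$-th largest value of $f_u$ on $N_{u,k}$, counted with multiplicity. Give a red mark to each node of $N_{u,k}$ with $f_u>\theta_{u,k}$. Give a blue mark to each node of $P_{u,k}$ with $f_u\le\theta_{u,k}$.

For each $(u,k)$ there are fewer than $s$ red marks. There are also fewer than $s$ blue marks. Otherwise a path would lead from a node with $f_u\ge\theta_{u,k}$ to one with $f_u\le\theta_{u,k}$, contradicting strictness. The total number of marks is thus at most

$$2K(m-q)s\le\tfrac23(1-a)^Kd .$$

Call a type $\omega\in\{1,\dots,m-q\}^K$ *spoiled* if all nodes of type $\omega$ are red, or all nodes of type $\omega+q\mathbf 1$ are blue. Each spoiled type accounts for at least $(1-o(1))d/m^K$ marks, and different spoiled types account for different marks. Spoiling all $(m-q)^K$ types would need $(1-o(1))(1-a)^Kd$ marks, which is more than there are.

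Hence, for some $\omega$, there is a node $i$ of type $\omega$ with no red mark and a node $j$ of type $\omega+q\mathbf 1$ with no blue mark. In every regime,

$$f_u(i)\le\theta_{u,\omega_u}<f_u(j).$$

Summing over $u$ contradicts $\sum_uf_u=0$. This proves (ii). ∎
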